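\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\QEDA}{\hfill\ensuremath{\clubsuit}}

\begin{document}
\title{Uniqueness in Linearized Perturbed Fourier Sensing:
A Short Proof by Tangent Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A miscalibrated Fourier sensor samples the transform of a signal at
frequencies that differ from the intended ones by unknown amounts.
Malhotra, Pandotra, Rajwade and Gurumoorthy stated that, in the
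first-order model of such a sensor, $N$ measurements at anti-symmetric
base frequencies determine a real signal of length $N$ and all $N$
perturbations with probability one. In this paper, we give a short proof
of this uniqueness theorem. The transform of the signal is a plane curve,
and two measurements at opposite frequencies reveal one of its tangent
lines. Uniqueness then follows by counting the zeros of one trigonometric
polynomial. We also correct the meaning of `probability one'. The original
argument takes the probability over the perturbations alone, and we show
by example that the statement is false in that sense. It holds for almost
every signal, simultaneously for all admissible perturbations of any size.
We further prove it (1) on every sparse support other than the origin
alone, when the frequencies are on the grid, and (2) for every fixed signal
that meets two necessary conditions, when the frequencies are random.
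\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{ecovery} guarantees in compressed sensing usually treat
the sensing matrix as known. In magnetic resonance imaging and tomography
this matrix samples a Fourier transform, and gradient delays or errors in
the projection angles displace the sampled frequencies. The displacements
must then be estimated from the same data as the signal.

The hardest case is that of a separate displacement for each measurement.
With $N$ complex measurements of a real signal of length $N$, there are
$2N$ real equations in $2N$ real unknowns. The equations remain bilinear
after a first-order expansion in the displacements, so this count does not
decide whether the solution is unique.

\subsection{Relation to Previous Work}
The effect of an inexact sensing matrix on sparse recovery is bounded in
\cite{HS}. Structured perturbations with one unknown per column are treated
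in \cite{YZX}, and unknown sensor gains in \cite{LS,LLB}. The model with
one unknown frequency error per row is studied by Malhotra \emph{et al.}
\cite{MPRG}, whose Theorem~1 is our subject. We refer throughout to the
arXiv version, and have not consulted the authors' later journal article
\cite{PMRG}. We know of no other proof of the theorem.

The argument in \cite{MPRG} partitions the cosine and sine parts of the
Fourier matrix into $3\times3$ blocks, eliminates the perturbations from
four coupled systems, and passes to a Schur complement. It ends by
asserting that random perturbations make this complement invertible almost
surely. That step fails, because the complement does not depend on the
perturbations (Section~\ref{sec:sharp}).

We retain from \cite{MPRG} the idea of pairing opposite frequencies to
obtain a linear system for the signal. Our system is a geometric form of
theirs. That the direction of a complex Fourier sample gives a real linear
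equation is familiar from phase-only reconstruction \cite{HLO}. Proving
generic uniqueness from a single nonsingular instance is also standard.
It is used for blind calibration in \cite{LLB}, with an instance built from
roots of unity.

\textbf{Contributions:} We replace the block elimination by one complex
conjugation, and supply the missing invertibility proof by a count of
zeros. The complete proof consists of Section~\ref{sec:alg} and
Section~\ref{sec:unique}, and uses no result of \cite{MPRG}. The rest of
the paper extends the theorem to individual and sparse signals, and shows
that our corrections to its statement are forced.

\subsection{Organization of the Paper}
Section~\ref{sec:def} sets up the model, and Section~\ref{sec:alg} reduces
recovery to a linear system. Section~\ref{sec:theory} contains the theorems
and counterexamples. We close with a discussion in Section~\ref{sec:concl}.

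\section{Problem Definition}
\label{sec:def}
As in \cite{MPRG}, the signal length is odd. We write $N=2n+1\ge3$, index
vectors by $-n,\dots,n$, and put $\iota\triangleq\sqrt{-1}$. For known base
frequencies $\bu=\{u_k\}$, let
\[
t_k\triangleq 2\pi u_k/N,\quad F_{kl}\triangleq e^{\iota l t_k},\quad
\bX\triangleq\operatorname{diag}(2\pi l/N).
\]
The $M$ measurements of a signal $\bx\in\R^N$ are
\begin{equation}
\by=(\bF+\iota\bD\bF\bX)\bx,
\label{eq:model}
\end{equation}
where $\bD$ is the unknown real diagonal matrix of
perturbations.\footnote{The factor $\iota$ comes from differentiating
$\bF$. It is omitted in the statement of \cite[Theorem~1]{MPRG}, but is
present in the proof there. The normalization of $\bF$ and the sign of its
exponent are immaterial.}
Theorem~1 of \cite{MPRG} asserts that $\by$ determines $\bx$ and $\bD$ with
probability one, whatever the sparsity of $\bx$ and the size of $\bD$,
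under four assumptions:
\begin{enumerate}
\item[(a)] $M=N$.
\item[(b)] The signal is neither even nor odd.
\item[(c)] No two measurements are conjugate. We require only that
$y_k\ne\overline{y_{-k}}$ for $1\le k\le n$.
\item[(d)] The frequencies are anti-symmetric: $u_{-k}=-u_k$ for
$0\le k\le n$.
\end{enumerate}
We assume (a) and (d) throughout. The frequencies are distinct modulo $N$,
i.e., $\bF$ is invertible, as is implicit in \cite{MPRG}.

We call $\bx$ \emph{identifiable} at $\bu$ if, for \emph{every} $\bD$ for
which (c) holds, $(\bx,\bD)$ is the only solution of Eqn.~\ref{eq:model}.
Competing solutions range over all real vectors and all real diagonal
matrices, with no constraint on sparsity or size.

To each signal we attach the plane curve
\[
f_{\bx}(t)\triangleq\sum_{l=-n}^{n}x_le^{\iota lt}=P(t)+\iota Q(t).
\]
This identifies $\R^N$ with the pairs of a real cosine polynomial $P$ and a
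real sine polynomial $Q$. All such polynomials below have degree at most
$n$. With $\delta_k\triangleq2\pi\Delta_{kk}/N$, Eqn.~\ref{eq:model} reads
\begin{equation}
y_k=f_{\bx}(t_k)+\delta_kf_{\bx}'(t_k),\qquad -n\le k\le n.
\label{eq:plus}
\end{equation}

\section{Recovery Algorithm}
\label{sec:alg}
Since $\bx$ is real, $\overline{f_{\bx}(-t)}=f_{\bx}(t)$ and
$\overline{f_{\bx}'(-t)}=-f_{\bx}'(t)$. Conjugating the measurement with
index $-k$ gives
\begin{equation}
\overline{y_{-k}}=f_{\bx}(t_k)-\delta_{-k}f_{\bx}'(t_k).
\label{eq:minus}
\end{equation}
So $y_k$ and $\overline{y_{-k}}$ are two points on the tangent line to the
curve at $t_k$, and (c) says that they are distinct. The direction of this
line is the known number
\begin{equation}
d_k\triangleq y_k-\overline{y_{-k}}=(\delta_k+\delta_{-k})f_{\bx}'(t_k).
\label{eq:d}
\end{equation}
In addition, $y_0=P(0)+\iota\delta_0Q'(0)$. Therefore $\bz=\bx$ satisfies
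the $N$ real linear equations
\begin{equation}
\begin{aligned}
f_{\bz}(0)&=\re y_0,\\
\im\big(\overline{d_k}\,f_{\bz}(t_k)\big)
 &=\im\big(\overline{d_k}\,y_k\big), &&1\le k\le n,\\
\im\big(\overline{d_k}\,f_{\bz}'(t_k)\big)&=0, &&1\le k\le n.
\end{aligned}
\label{eq:lin}
\end{equation}
These involve only $\by$ and $\bu$, so every other signal consistent with
$\by$ satisfies them too. The algorithm is to solve Eqn.~\ref{eq:lin} for
the signal, and then read each $\delta_k$ from Eqn.~\ref{eq:plus}.

\section{Theoretical Results}
\label{sec:theory}
We prove (A) the uniqueness theorem, (B) its versions for sparse and fixed
signals, and (C) the necessity of the hypotheses. Two standard facts are
used.
\begin{enumerate}
\item[(F1)] A nonzero trigonometric polynomial of degree at most $n$ has at
most $2n$ zeros modulo $2\pi$, counted with multiplicity. (Its product with
$e^{\iota nt}$ is a polynomial of degree at most $2n$ in $e^{\iota t}$.)
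\item[(F2)] A real-analytic function on $\R^d$, such as a polynomial, that
is nonzero at one point is nonzero almost everywhere \cite{Mit}.
\end{enumerate}

\subsection{Uniqueness of Solution}
\label{sec:unique}
For an unknown $\bh\in\R^N$, write $f_{\bh}=p+\iota q$, and consider the
square linear system
\begin{equation}
\begin{aligned}
p(0)&=0,\\
Q'(t_k)\,p(t_k)&=P'(t_k)\,q(t_k), &&1\le k\le n,\\
Q'(t_k)\,p'(t_k)&=P'(t_k)\,q'(t_k), &&1\le k\le n.
\end{aligned}
\label{eq:hom}
\end{equation}
Let $J(\bx,\bu)$ be its determinant multiplied by $Q'(0)$. This is a
polynomial in $\bx$, is real-analytic in $(u_1,\dots,u_n)\in\R^n$, and does
not involve $\bD$.

\begin{lemma}
\label{lem:suff}
If $J(\bx,\bu)\ne0$, then $\bx$ is identifiable at $\bu$.
\end{lemma}
\textit{Proof:} By (c) and Eqn.~\ref{eq:d}, $d_k$ is a nonzero real multiple
of $P'(t_k)+\iota Q'(t_k)$. Up to scaling of rows, Eqn.~\ref{eq:hom} is thus
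the homogeneous form of Eqn.~\ref{eq:lin}, and so the signal is unique. We
have $f_{\bx}'(t_k)\ne0$ for $k\ne0$ by (c), and
$f_{\bx}'(0)=\iota Q'(0)\ne0$. Hence Eqn.~\ref{eq:plus} determines every
$\delta_k$. \QEDA

\begin{theo}
\label{thm:main}
Fix any base frequencies as in Section~\ref{sec:def}, with $\cos t_1\ne0$
if $N=3$. Then almost every $\bx\in\R^N$ is identifiable. That is, if $\bx$
is drawn from any density, then with probability one, $\by$ determines both
$\bx$ and $\bD$ for all $\bD$ that satisfy (c).
\end{theo}
\textit{Proof:} By Lemma~\ref{lem:suff} and (F2), it suffices to find one
signal with $J\ne0$. We take a curve whose tangents at $t_1,\dots,t_n$ all
have slope one.

Choose a sine polynomial $Q$ with $Q'(t_k)\ne0$ for $0\le k\le n$. For
$n=1$, take $Q=\sin t$. For $n\ge2$, take $Q=\sin t+c\sin2t$, where all but
finitely many $c$ will do because $\cos t$ and $\cos2t$ have no common
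zero.

A sine polynomial that vanishes at $t_1,\dots,t_n$ vanishes at all $2n+1$
nodes, and is zero by (F1). As sine polynomials form a space of dimension
$n$, one of them takes the values $Q'(t_1),\dots,Q'(t_n)$ at these points.
Let the cosine polynomial $P$ be an antiderivative of it.

For this signal, $P'(t_k)=Q'(t_k)\ne0$ for $1\le k\le n$. So
Eqn.~\ref{eq:hom} says that $p-q$ has a zero at $0$ and double zeros at
$t_1,\dots,t_n$. These are $2n+1$ zeros, and $p=q$ by (F1). But $p$ is even
and $q$ is odd, so both vanish. Thus $\bh=\boldsymbol{0}$, and $J\ne0$.
\QEDA

Assumption (b) need not be imposed, since almost every signal satisfies it.
Assumption (c) is mild. If $J\ne0$, no row of Eqn.~\ref{eq:hom} vanishes,
so $f_{\bx}'(t_k)\ne0$, and (c) says only that $\delta_k+\delta_{-k}\ne0$
for $1\le k\le n$. This holds almost surely for independent uniform
perturbations.

\subsection{Sparse Signals and Fixed Signals}
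\label{sec:sparse}
Theorem~\ref{thm:main} assumes no sparsity. Sparse signals form a null set,
however, so one should check that they are not all exceptional. Other
nonsingular instances of Eqn.~\ref{eq:hom} show this.

\begin{theo}
\label{thm:sparse}
\begin{enumerate}
\item[(i)] Let the base frequencies be integers, and let $\mathcal S$ be any
set of indices that contains some $m\ne0$. Then almost every signal
supported on $\mathcal S$ is identifiable.
\item[(ii)] Let $\bx$ be any signal for which
\begin{equation}
\sum_l l\,x_l\ne0,\quad x_j+x_{-j}\ne0\ \text{for some } j\ge1.
\label{eq:b}
\end{equation}
Then $\bx$ is identifiable for almost every $(u_1,\dots,u_n)$.
\end{enumerate}
\end{theo}
\textit{Proof:} In each part, Lemma~\ref{lem:suff} and (F2) again leave us
to find one instance with $J\ne0$.

(i) Take the unit spike at $m$, so that $f_{\bx}(t)=e^{\iota mt}$ and
$Q'(0)=m\ne0$. Eqn.~\ref{eq:hom} becomes
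\begin{equation}
\sum_l h_l\cos\big((l-m)t_k\big)=\sum_l l\,h_l\sin\big((l-m)t_k\big)=0
\label{eq:spike}
\end{equation}
for $0\le k\le n$, and hence for all $k$ by parity. The $t_k$ form the full
grid of the discrete Fourier transform (DFT). Inverting the DFT gives
$h_l=-h_{l'}$ and $l\,h_l=l'h_{l'}$ whenever $l+l'\equiv2m\pmod N$. So
$(l+l')h_l=0$. Since $0<|2m|<N$, we have $l+l'\ne0$, and therefore
$\bh=\boldsymbol{0}$.

(ii) We let the frequencies shrink to zero. Eqn.~\ref{eq:b} says that
$Q'(0)\ne0$ and that $P$ is not constant. The odd function
$\rho\triangleq P'/Q'$ therefore satisfies
$\rho(t)=ct^{2\nu+1}+O(t^{2\nu+3})$ for some $c\ne0$ and integer
$\nu\ge0$. With $w\triangleq2-2\cos t=t^2+O(t^4)$ and $\epsilon>0$, each
pair $(p,q)$ with $p(0)=0$ has a unique expansion
\[
p=\sum_{j=1}^n a_j\frac{w^j}{\epsilon^{2j}},\qquad
q=\sum_{j=1}^n b_j\frac{w^{j-1}\sin t}{c\,\epsilon^{2j+2\nu}}.
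\]
Put $t_k=\epsilon\sqrt{s_k}$ with $s_k>0$, for $1\le k\le n$. For small
$\epsilon$, the last two lines of Eqn.~\ref{eq:hom} say that $p=\rho q$ and
$tp'=\rho tq'$ at each $t_k$. As $\epsilon\to0$, this system in $(a_j,b_j)$
converges entrywise to
\begin{equation}
\begin{aligned}
\sum_j a_js_k^j&=\sum_j b_js_k^{j+\nu},\\
\sum_j 2j\,a_js_k^j&=\sum_j(2j-1)\,b_js_k^{j+\nu}.
\end{aligned}
\label{eq:limit}
\end{equation}
The determinant of Eqn.~\ref{eq:limit} is a polynomial in $s_1,\dots,s_n$,
which we may test at complex values. Let the $s_k$ be the $n$ distinct
$n^{\textrm{th}}$ roots of unity. Inverting the DFT gives $a_i=b_j$ and
$2i\,a_i=(2j-1)b_j$ whenever $i\equiv j+\nu\pmod n$. Since $2i\ne2j-1$, all
the unknowns vanish. The polynomial is thus not identically zero, and is
nonzero at some positive $s_1,\dots,s_n$. For these values and small
$\epsilon$, we get $J\ne0$. \QEDA

\subsection{Necessity of the Hypotheses}
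\label{sec:sharp}
The criterion of Lemma~\ref{lem:suff} is exact.

\begin{lemma}
\label{lem:nec}
If $J(\bx,\bu)=0$, then for every $\bD$ that satisfies (c),
Eqn.~\ref{eq:model} has other solutions arbitrarily close to $(\bx,\bD)$.
\end{lemma}
\textit{Proof:} If $Q'(0)=0$, then $\delta_0$ has no effect on $\by$.
Otherwise Eqn.~\ref{eq:hom} has a solution $\bh\ne\boldsymbol{0}$, and there
are real numbers $a_k,b_k$ with
\[
f_{\bh}(t_k)=a_kf_{\bx}'(t_k),\qquad f_{\bh}'(t_k)=b_kf_{\bx}'(t_k).
\]
For $k>0$ this follows from Eqn.~\ref{eq:hom} and $f_{\bx}'(t_k)\ne0$, and
for $k<0$ by conjugation. For $k=0$, take $a_0=0$ and $b_0=q'(0)/Q'(0)$. By
Eqn.~\ref{eq:plus}, the signal $\bx+\epsilon\bh$ with the perturbations
$(\delta_k-\epsilon a_k)/(1+\epsilon b_k)$ produces $\by$ for all small
$\epsilon$. \QEDA

For fixed $\bx$ and $\bu$, uniqueness therefore holds either for all
perturbations that satisfy (c), or for none. We draw four consequences.

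\textit{1) Random perturbations alone do not suffice.} Let $N=5$, $u_k=k$,
$\alpha=(4+\sqrt{10})/6$ and $\beta=1-3\alpha$. Writing $\gamma=\cos t$,
define $\bx$ by
\[
P=(\gamma-1)(\gamma+\alpha),\qquad Q=(\gamma+\beta)\sin t.
\]
Then $P'=-(2\gamma+\alpha-1)\sin t$ and $Q'=2\gamma^2+\beta\gamma-1$.
Expanding, and using $6\alpha^2-8\alpha+1=0$, we find
\[
PQ'-P'Q=(\alpha-\tfrac12)(\gamma-1)(4\gamma^2+2\gamma-1).
\]
The last factor vanishes at $t_1=2\pi/5$ and $t_2=4\pi/5$. So $\bh=\bx$
solves Eqn.~\ref{eq:hom}, and $J=0$.

Assumptions (a), (b) and (d) clearly hold. Each $\cos t_k$ is a nonzero
element of $\mathbb Q(\sqrt5)$, whereas $\beta\notin\mathbb Q(\sqrt5)$, so
$Q'(t_k)\ne0$ for all $k$. With independent perturbations from
$\textrm{Uniform}[-r,r]$, almost surely no two measurements are then
conjugate. By Lemma~\ref{lem:nec}, recovery is unique with probability
\emph{zero}, even if $r$ is known.

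In the notation of \cite{MPRG}, the data enter the system matrix through a
diagonal matrix $\boldsymbol Z$. Its entries are $-P'(t_k)/Q'(t_k)$, from
which the perturbations have cancelled.

\textit{2) Both conditions in Eqn.~\ref{eq:b} are needed.} If the first
fails, then $Q'(0)=0$. If the second fails, then $P'=0$, and
$(p,q)=(0,\sin t)$ solves Eqn.~\ref{eq:hom}. In either case $J=0$ for every
$\bu$. Thus Eqn.~\ref{eq:b} is the exact form of assumption (b).

\textit{3) The conditions on $\bu$ in Theorem~\ref{thm:main} are needed.}
If $N=3$ and $\cos t_1=0$, then $Q'(t_1)=0$ for every signal, and
$(p,q)=(1-\cos t,0)$ solves Eqn.~\ref{eq:hom}. If two frequencies agree
modulo $N$, then either $t_j\equiv\pm t_k\pmod{2\pi}$ for some
$1\le j<k\le n$, or $\sin t_k=0$ for some $k\ge1$. Eqn.~\ref{eq:hom} has two
proportional rows in the first case, and a zero row in the second. In all
these cases $J=0$ for every $\bx$.

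\textit{4) Theorem~\ref{thm:sparse}(i) fails for some off-grid
frequencies.} Let $N=5$, $\mathcal S=\{1\}$, $\cos t_1=1/4$ and
$\cos t_2=3/4$. For $(h_{-2},\dots,h_2)=(4,-16,24,-19,7)$, the two sums in
Eqn.~\ref{eq:spike}, as functions of $t$, are
\[
(\gamma-1)(4\gamma-1)(4\gamma-3),\qquad 2(4\gamma-1)(4\gamma-3)\sin t.
\]
Both vanish at $t_0,t_1,t_2$. So $J=0$ for every signal supported on
$\mathcal S$.

\section{Conclusions and Discussion}
\label{sec:concl}
We have proved the uniqueness theorem of \cite{MPRG} by reading the
measurements as tangent lines and counting zeros. The proof allows
arbitrary anti-symmetric frequencies, apart from degenerate ones at which
uniqueness always fails, and it places no bound on the perturbations. The
probability in the theorem may be taken over the signal or over the base
frequencies. We have not proved the version in which only the perturbations
are random, because that version is false. For a given signal and given
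frequencies, the single number $J(\bx,\bu)$ decides uniqueness.

Like the original theorem, our results concern the noiseless linearized
model with $M=N$. Stability under noise, the compressive case $M<N$, and
the exact nonlinear model are not addressed here.

\end{document}
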